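# Maximum Marking for the Principal Eigenfunction Gives Optimal Linear Element Rates for All Dirichlet Eigenvalues of a Polygon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear finite elements on bisection meshes of a polygon, possibly with slits. The meshes are refined by maximum marking with the residual indicators of the first eigenpair $(\lambda_1,u_1)$ only, and we ask how well they approximate the other eigenpairs. For a piecewise constant coefficient resolved by the initial mesh, an eigenfunction $w$ is approximated at the optimal rate if and only if $\int|D^2w|^2/|D^2u_1|$ is finite. For the Dirichlet Laplacian this always holds. Every fixed eigenvalue therefore converges like $N^{-1}$ in the number $N$ of elements, without smallness conditions on the initial mesh or the marking parameter. This does not follow from optimality for $\lambda_1$: the square has meshes that are optimal for $\lambda_1$ and give only $N^{-2/3}$ for $\lambda_3$. For the $2\times2$ checkerboard with contrast $\mu>1$ the conclusion fails. There one of the first eleven eigenvalues converges exactly like $(N\log N)^{-\alpha}$, where $\alpha=\frac4\pi\arctan\mu^{-1/2}$.

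**Keywords:** elliptic eigenvalue problems, adaptive finite elements, maximum marking, corner singularities, discontinuous coefficients

## 1 Introduction

Eigenfunctions of elliptic operators can be singular at re-entrant corners, crack tips and crossings of material interfaces. Adaptive finite element methods (AFEM) resolve them by repeating the loop

$$\text{SOLVE}\to\text{ESTIMATE}\to\text{MARK}\to\text{REFINE}.$$

Guo, Liang and Xu [1] recently designed a local multilevel Jacobi–Davidson solver for the first step. They tested it on an L-shaped domain, a crack domain and a checkerboard coefficient. Their loop computes only the principal eigenpair, so this pair alone determines the meshes. In this paper we ask what these meshes are worth for the rest of the spectrum.

The existing theory gives optimal rates for the eigenpairs that drive the refinement. Dai, Xu and Zhou [2] and Carstensen and Gedicke [3] treat a simple eigenvalue. Dai, He and Zhou [4], Gallistl [5], and Bonito and Demlow [6] treat multiple and clustered eigenvalues by adding the indicators of all the eigenfunctions concerned. The work closest to our question is that of Giani, Ovall and Pinochet-Soto [7]. They refine according to one source problem, the landscape problem, and show in extensive experiments that the resulting meshes serve many eigenpairs. We know of no theorem that gives the optimal rate, on singular domains, for eigenvalues whose eigenfunctions take no part in the marking.

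We use maximum marking, as in the checkerboard experiment of [1]. Babuška and Vogelius [8] analysed this rule in one dimension, and Garau, Morin and Zuppa [9] proved convergence for eigenvalue problems. For the Poisson equation, Diening, Kreuzer and Stevenson [10] proved instance optimality of a modified rule, and Li [11] recently proved rate optimality of an AFEM with the unmodified rule. These results control the global error of the function that drives the loop. Such control is not enough for our question, because $D^2u_1$ can vanish at points where the Hessians of other eigenfunctions do not.

Our results concern linear elements in two dimensions. The constants may depend on the coefficient and on the eigenvalue index.

- Theorem 1 characterizes the eigenfunctions that are approximated optimally, for any piecewise constant coefficient resolved by the initial mesh.
- Theorem 2 shows that, for the Dirichlet Laplacian on any polygon, every eigenvalue converges at the optimal rate.
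- Theorem 3 compares the errors of $\lambda_k$ and $\lambda_1$ for the Laplacian on arbitrary fine bisection meshes. The comparison loses a power, and the loss is sharp on the square.
- Theorem 4 gives the exact worst rate for the checkerboard of [1]. It exceeds that of uniform refinement by only a logarithmic factor.

The proofs pass through two-sided bounds for the size of each element, a form of the classical equidistribution principle. We prove these bounds by adapting the duality argument of Nochetto [12], local energy estimates on graded meshes [13], and Widman's hole-filling technique [14].

Sections 2 and 3 describe the problem and the algorithm. Section 4 collects local estimates. Section 5 states and proves Theorems 1 and 2. Section 6 treats the test problems of [1] and the square analytically.

## 2 Model problem

Let $\Omega\subset\mathbb R^2$ be a bounded connected polygonal domain with a conforming triangulation $\mathcal T_0$. We call its elements, edges and vertices *coarse*. Let $\rho>0$ be constant on each coarse element.

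Slits are allowed, and their two sides count as different parts of $\partial\Omega$. Accordingly, $d$ denotes the path distance in $\Omega$, $\overline\Omega$ the completion, and $B(x,r)$ an open ball for $d$. Each boundary point has a neighbourhood that is a sector of opening in $(0,2\pi]$.

With $V=H_0^1(\Omega)$, we consider

$$a_\rho(u,v):=\int_\Omega\rho\,\nabla u\cdot\nabla v=\lambda\int_\Omega uv=:\lambda\,b(u,v)\qquad\forall v\in V.\tag{2.1}$$

We write $\|\cdot\|_a$, $\|\cdot\|_0$ and $\|\cdot\|_G$ for the energy norm and the norms of $L^2(\Omega)$ and $L^2(G)$. The eigenvalues are $\lambda_1<\lambda_2\le\cdots$, and $M(\lambda)$ is the eigenspace of $\lambda$. We normalize $u_1>0$ by $\|u_1\|_0=1$.

Hessians are taken separately on each coarse element and measured in the Frobenius norm. Put

$$g=|D^2u_1|,\qquad \nu_w(G)=\int_G|D^2w|,\qquad \nu=\nu_{u_1},\qquad \mathcal J(w)=\int_\Omega\frac{|D^2w|^2}{g}.$$

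The differential equation gives

$$g\ge|\Delta u_1|/\sqrt2\ge c\,u_1>0.\tag{2.2}$$

Let $\mathbb T$ be the set of conforming refinements of $\mathcal T_0$ by newest vertex bisection, with the usual matching initial labelling [15]. These meshes are uniformly shape regular. For an element $T$, let $h_T=|T|^{1/2}$ and let $x_T$ be its barycentre. For each $\varepsilon>0$, only finitely many triangles with $h_T\ge\varepsilon$ occur in $\mathbb T$.

Let $V_{\mathcal T}\subset V$ be the linear finite element space, with eigenvalues $\lambda_{k,\mathcal T}$, and assume $V_{\mathcal T_0}\ne\{0\}$. Define

$$E_{\mathcal T}(w)=\inf_{v\in V_{\mathcal T}}\|w-v\|_a,\qquad \delta_{\mathcal T}(\lambda)=\max_{w\in M(\lambda),\ \|w\|_0=1}E_{\mathcal T}(w).$$

The constants $c,C>0$ may depend on the data and on the eigenvalue considered. From Section 5 on, they may also depend on the run of the algorithm. They never depend on the level or the element. The symbol $\asymp$ denotes bounds in both directions.

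**Lemma 1** (Babuška and Osborn [16]). *Fix $k$. If $\max_Th_T$ is sufficiently small, then*

$$c\min_{w\in M(\lambda_k),\ \|w\|_0=1}E_{\mathcal T}(w)^2\le\lambda_{k,\mathcal T}-\lambda_k\le C\,\delta_{\mathcal T}(\lambda_k)^2 .$$

*If $\lambda_k<\lambda_{k+1}$, then $\lambda_{k,\mathcal T}-\lambda_k\asymp\delta_{\mathcal T}(\lambda_k)^2$.*

## 3 The adaptive method

We abbreviate the index $\mathcal T_l$ to $l$ and put $N_l=\#\mathcal T_l$. The residual indicators and their maximum are

$$\eta_l(T)^2=h_T^2\|\lambda_{1,l}u_{1,l}\|_T^2+\sum_{S\subset\partial T}|S|\,\big\|[\rho\,\partial_nu_{1,l}]\big\|_S^2,\qquad \tau_l=\max_{T\in\mathcal T_l}\eta_l(T)>0,$$

where $S$ runs over interior edges.

> **Algorithm 1.** Fix $\theta\in(0,1]$. For $l=0,1,2,\dots$:
>
> **Step 1.** Compute a first discrete eigenpair $(\lambda_{1,l},u_{1,l})$ with $\|u_{1,l}\|_0=1$.
>
> **Step 2.** Compute $\eta_l(T)$ for all $T\in\mathcal T_l$.
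>
> **Step 3.** Mark any nonempty set of elements satisfying $\eta_l(T)\ge\theta\tau_l$.
>
> **Step 4.** Let $\mathcal T_{l+1}$ be the coarsest refinement in $\mathbb T$ in which all marked elements are bisected.

In the analysis we choose the sign so that $b(u_{1,l},u_1)\ge0$.

When $T$ is bisected and conformity is restored, each new element $T'$ has generation at most that of $T$ plus one, and $d(T,T')\le Ch_{T'}$. See [15] and [17, Theorems 5.1 and 5.2]. The proof follows chains of adjacent triangles, so it applies to the path distance. Hence the algorithm has the following property, and we use no other.

**(R)** *We have $\mathcal T_{l+1}\neq\mathcal T_l$. For each $T'\in\mathcal T_{l+1}\setminus\mathcal T_l$ there is $T\in\mathcal T_l$ with $\eta_l(T)\ge\theta\tau_l$ and $h_T+d(T,T')\le Ch_{T'}$.*

**Remark 1.** Step 1 may be carried out by an iterative solver such as that of [1]. Suppose its normalized output satisfies $\|\tilde u-u_{1,l}\|_a+|\tilde\lambda-\lambda_{1,l}|\le\varepsilon\tilde\tau_l$, where tildes denote computed quantities. Inverse estimates give $|\tilde\eta_l(T)-\eta_l(T)|\le C\varepsilon\tilde\tau_l$. If $C\varepsilon\le\theta/2$, then (R) holds with $\theta/3$ in place of $\theta$.

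## 4 Preliminaries on local estimates

We begin with four elementary facts.

*Interpolation.* In two dimensions, $W^{2,1}(T)$ embeds into $H^1(T)\cap C(\overline T)$. If $w\in V$ and $\nu_w(\Omega)<\infty$, the Bramble–Hilbert lemma and scaling give, for the nodal interpolant $Iw$,

$$\|\nabla(w-Iw)\|_T+\|w-Iw\|_{L^\infty(T)}\le C\nu_w(T).\tag{4.1}$$

*Mean values.* Let $D_T=B(x_T,c_0h_T)\Subset T$, with $c_0$ small and fixed. For $w\in M(\lambda)$ and every affine function $p$,

$$h_T^2|D^2w(x_T)|\le C\min\big\{h_T^{-1}\|w-p\|_{D_T},\ \|\nabla(w-p)\|_T\big\}.\tag{4.2}$$

This holds whenever $c_0h_T\sqrt{\lambda/\rho}\le1$, with $C$ independent of $w$ and $\lambda$. We choose $c_0$ so that it holds for all $T$ when $w=u_1$.

To prove it, take a scaled radial bump $\varphi\ge0$ in $D_T$ with $\int\varphi=h_T^2$. Since $\partial_{ij}w$ solves a Helmholtz equation in $T$,

$$\int\varphi\,\partial_{ij}(w-p)=\partial_{ij}w(x_T)\int\varphi(y)\,J_0\big(\sqrt{\lambda/\rho}\,|y-x_T|\big)\,dy .$$

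The Bessel factor is at least $3/4$. Integrating by parts once or twice on the left gives (4.2).

*Mesh grading.* The piecewise linear function whose nodal values average the adjacent $h_T$ is uniformly Lipschitz. Hence

$$\operatorname{diam}T'\le C_1\big(h_T+d(x,T')\big)\qquad\text{for }T,T'\in\mathcal T,\ x\in T.\tag{4.3}$$

Put $K=2C_1+3$ and let $t\ge Kh_T$. By (4.3), every element meeting $\overline{B(x,2t)}$ lies in $B(x,Kt)$. Also, every element not contained in $\overline{B(x,t)}$ avoids $B(x,t/K)$.

*Poincaré inequalities.* Write $\mathcal A(x;s,t)=B(x,t)\setminus B(x,s)$. A number $v_0$ is *admissible* for a ball $B$ if $v_0=0$ or $\overline B\cap\partial\Omega=\emptyset$. Let $\langle v\rangle_B$ be the mean of $v$ over $B$ if $\overline B\cap\partial\Omega=\emptyset$, and $0$ otherwise.

There are $\kappa\ge2$ and a small $r_0>0$ with the following property, where $Q=\kappa K$. For $v\in V$ and $t\le r_0$, some $v_0$ admissible for $B(x,Kt)$ satisfies

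$$\|v-v_0\|_{\mathcal A(x;t/K,Kt)}\le Ct\|\nabla v\|_{\mathcal A(x;t/Q,Qt)},\qquad \|v-v_0\|_{B(x,Kt)}\le Ct\|\nabla v\|_{B(x,Qt)}.\tag{4.4}$$

If the closed ball avoids $\partial\Omega$, it is a Euclidean disc, and we take the mean over the annulus. Otherwise we take $v_0=0$, map the surrounding sector to a half-plane by rescaling the angle, and extend $v$ by zero. The map is bi-Lipschitz, and the extension vanishes on a fixed fraction of an enlarged annulus. Friedrichs' inequality then gives (4.4).

In particular, for $B=B(x,r)$ with $r\le r_0$,

$$\|v-\langle v\rangle_B\|_B\le Cr\|\nabla v\|_{B(x,\kappa r)}.\tag{4.5}$$

We reduce $c_0$, if necessary, so that $c_0h_T\le r_0$ for all $T$.

**Lemma 2** (Local energy decay). *Let either $X=V$ and $h=0$, or $X=V_{\mathcal T}$ and $h=h_T$ with $x\in T\in\mathcal T$. Suppose $\xi\in X$ satisfies $a_\rho(\xi,v)=\int F\cdot\nabla v+b(f,v)$ for all $v\in X$.*

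*(i) If $Kh\le t\le r_0$ and $\xi_0$ is admissible for $B=B(x,Kt)$, then*

$$\|\nabla\xi\|_{B(x,t)}\le C\big(t^{-1}\|\xi-\xi_0\|_B+\|F\|_B+t\|f\|_B\big).$$

*(ii) There is $\sigma\in(0,1)$ such that, for $h\le r\le R\le r_0$,*

$$\|\nabla\xi\|_{B(x,r)}\le C(r/R)^\sigma\big(\|\nabla\xi\|_{B(x,R)}+R\|f\|_{B(x,R)}\big)+C\|F\|_{B(x,R)}.$$

*Proof.* Put $\zeta=\xi-\xi_0$, $\chi=\min\{1,(2-d(x,\cdot)/t)_+\}$ and $\mathcal A=\mathcal A(x;t/K,Kt)$.

If $X=V$, take $v=\chi^2\zeta$ and $\bar\chi=\chi$. If $X=V_{\mathcal T}$, take $v=I(\chi^2\zeta)$ and let $\bar\chi$ be the elementwise maximum of $\chi$. In the discrete case, on each element $T'$,

$$v=\bar\chi^2\zeta+I\big((\chi^2-\bar\chi^2)\zeta\big),\qquad |\chi^2-\bar\chi^2|\le2\bar\chi\operatorname{diam}(T')/t .$$

Inverse estimates give $\|\nabla v-\bar\chi^2\nabla\xi\|_{T'}\le C\bar\chi t^{-1}\|\zeta\|_{T'}$. The left side vanishes unless $\chi$ is nonconstant on $T'$, and then $T'\subset\mathcal A$.

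In both cases $v\in X$ is supported in $B$, and $\|v\|_0\le C\|\zeta\|_B$. Testing with $v$ and absorbing $\|\bar\chi\nabla\xi\|_0^2$ yields

$$\|\nabla\xi\|_{B(x,t)}^2\le C\big(t^{-2}\|\zeta\|_{\mathcal A}^2+\|F\|_B^2+\|f\|_B\|\zeta\|_B\big).$$

This proves (i).

For (ii), put $Y(s)=\|\nabla\xi\|^2_{B(x,s)}$ and choose $\xi_0$ as in (4.4). For $Kh\le t\le R/Q$, Young's inequality gives

$$Y(t/Q)\le C_2\big(Y(Qt)-Y(t/Q)\big)+\tfrac12Y(Qt)+C\big(\|F\|^2_{B(x,R)}+t^2\|f\|^2_{B(x,R)}\big).$$

Adding $C_2Y(t/Q)$ to both sides produces the contraction factor $(C_2+\frac12)/(C_2+1)<1$. Iteration over the radii $RQ^{-2n}\ge r$ proves (ii). ∎

**Lemma 3** (Integrability of the Hessian). *Let $\psi\in V$ solve $a_\rho(\psi,v)=b(f,v)$ for all $v\in V$. Then $\nu_\psi(\Omega)\le C\|f\|_0$.*

*Suppose in addition that $f$ vanishes outside $B=B(x,r)$ with $r\le r_0$, and that either $\int f=0$ or $\overline B$ meets $\partial\Omega$. Then*

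$$\nu_\psi(\Omega)+\|\psi\|_0\le Cr\|f\|_0 .$$

*Proof.* We first show that, for $s\le r_0/8$,

$$\nu_\psi(B(y,s))\le C\big(\|\nabla\psi\|_{B(y,8s)}+s\|f\|_{B(y,8s)}\big).\tag{4.6}$$

Suppose $B(y,2s)$ contains no coarse vertex. Then the estimate holds, even with $B(y,2s)$ on the right. This follows from the Cauchy–Schwarz inequality and local piecewise $H^2$ regularity at a straight interface or boundary.

Otherwise $B(y,s)\subset B(z,3s)$ for a coarse vertex $z$, and $B(z,6s)\subset B(y,8s)$. Cover each dyadic annulus of $B(z,3s)$ by boundedly many balls of the first kind. By Lemma 2(ii), the $j$th annulus contributes at most $2^{-j\sigma}$ times the right side of (4.6). Summation proves (4.6), and a finite covering gives the first assertion.

For the second, (4.5) gives

$$|b(f,v)|=|b(f,v-\langle v\rangle_B)|\le Cr\|f\|_0\|\nabla v\|_{B(x,\kappa r)}.$$

Hence $\|\psi\|_a\le Cr\|f\|_0$.

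Let $\kappa r\le R\le r_0$. Let $F=\nabla\psi$ outside $B(x,R)$ and $F=0$ inside, and let $\xi\in V$ solve $a_\rho(\xi,v)=\int F\cdot\nabla v$. By Lemma 2(ii),

$$\|F\|_0^2=b(f,\xi)\le Cr\|f\|_0\,(r/R)^\sigma\|F\|_0 .$$

Thus $\|\nabla\psi\|_{\Omega\setminus B(x,R)}\le C(r/R)^\sigma r\|f\|_0$. After enlarging $C$, this holds for all $R\ge r$.

Now cover $B(x,4r)$ and the annuli $\mathcal A(x;2^jr,2^{j+1}r)$, $j\ge2$, by boundedly many balls each. For the $j$th annulus, choose radii comparable to $2^jr$ and so small that the eightfold enlargements avoid $B(x,2^{j-1}r)$. By (4.6), the central ball contributes at most $Cr\|f\|_0$ and the $j$th annulus at most $C2^{-j\sigma}r\|f\|_0$. ∎

We next recall the expansion of an eigenfunction at a point $z\in\overline\Omega$; see [18, 19, 20]. In polar coordinates $(r,\phi)$ at $z$, consider

$$-(\rho\Phi')'=\beta^2\rho\,\Phi,\qquad\beta\ge0,\tag{4.7}$$

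with periodic conditions if $z\in\Omega$ and Dirichlet conditions if $z\in\partial\Omega$. Let $\alpha_z$ be the smallest exponent and $\Phi_z$ its positive eigenfunction.

Every $w\in M(\lambda)$ has an asymptotic expansion $w\sim\sum_\beta U_\beta$ over a discrete set of $\beta\ge\alpha_z$, with the following properties.

- Each $U_\beta$ is $r^\beta$ times a polynomial in $\log r$ with coefficients depending on $\phi$, and $U_0$ is constant.
- Each $U_\beta$ satisfies the boundary and transmission conditions and $-\nabla\cdot(\rho\nabla U_\beta)=\lambda U_{\beta-2}$.
- After truncation at $\beta$, the derivatives of order $n$ of the remainder are $O(r^{\beta+\varepsilon-n})$ in each coarse element, for some $\varepsilon>0$.

Since (4.7) is self-adjoint, $U_\beta=r^\beta\Phi$ if $U_{\beta-2}=0$. Likewise, $U_\beta=r^\beta(\Phi\log r+\Psi)$ if $U_{\beta-2}$ contains no logarithm. In both cases $\Phi$ solves (4.7) and may be zero.

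If $\Phi\ne0$, then on each sector $r^\beta\Phi$ is the real part of a nonzero multiple of $(re^{i\phi})^\beta$. So $|D^2(r^\beta\Phi)|\asymp r^{\beta-2}$, unless $\beta\in\{0,1\}$, in which case the Hessian vanishes.

**Lemma 4** (The Hessian of $u_1$). *Near each $z\in\overline\Omega$ we have $u_1\ge c\,r^{\alpha_z}\Phi_z$, and one of the following holds.*

*(I) $g\asymp r^{\beta-2}|\log r|^q$ for some $\beta>0$ and $q\in\{0,1\}$. If $\alpha_z\notin\{0,1\}$, this holds with $\beta=\alpha_z$ and $q=0$.*

*(II) $z\in\partial\Omega$, $\ c\,d(\cdot,\partial\Omega)\le g\le Cr$, and $|D^3u_1|\le C$ in each coarse element.*

*Proof.* On a small arc $r=r_1$, the lower bound for $u_1$ follows from positivity and Hopf's lemma. It extends to $r<r_1$ by the maximum principle, since $\nabla\cdot(\rho\nabla(r^{\alpha_z}\Phi_z))=0$. Hence $U_{\alpha_z}\ne0$, which settles the case $\alpha_z\notin\{0,1\}$.

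Let $\alpha_z\in\{0,1\}$. If $U_\beta\ne0$ for some $\beta<\alpha_z+2$ with $\beta\notin\{0,1\}$, the smallest such $\beta$ gives (I).

Otherwise the first term with a nonzero Hessian is $U_{\alpha_z+2}=r^{\alpha_z+2}(\Phi\log r+\Psi)$. If $\Phi\neq0$, we obtain (I) with $q=1$. If $\Phi=0$ and $\alpha_z=0$, then $g$ is bounded, and $g\asymp1$ by (2.2). If $\Phi=0$ and $\alpha_z=1$, the expansion gives the upper bounds in (II). The lower bound follows from (2.2) and $r\Phi_z\ge c\,d(\cdot,\partial\Omega)$. ∎

**Lemma 5** (Doubling). *For each $\Lambda\ge1$ and every element $T$ of a mesh in $\mathbb T$,*

$$\nu(B(x_T,\Lambda h_T))\le C_\Lambda h_T^2g(x_T),\qquad \nu(T)\asymp h_T^2g(x_T).$$

*Proof.* Only finitely many elements exceed a given size, and $g(x_T)>0$. By compactness, it suffices to prove the first inequality for small balls lying in one of the neighbourhoods of Lemma 4. If $z$ is interior to a coarse element, then $g\asymp1$ and the inequality is clear. Otherwise $r(x_T)\ge ch_T$.

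In case (I), if $r(x_T)\ge2\Lambda h_T$, then $g\asymp g(x_T)$ on the ball. If not, the ball lies in $B(z,3\Lambda h_T)$, whose $\nu$-measure is at most $C_\Lambda h_T^\beta|\log h_T|^q\le C_\Lambda h_T^2g(x_T)$.

In case (II), $g(x_T)\ge c\,d(x_T,\partial\Omega)\ge ch_T$. Let $y$ be a point of the ball. If $y$ lies in the coarse element containing $T$, then

$$g(y)\le g(x_T)+C\Lambda h_T\le C_\Lambda g(x_T).$$

If not, a shortest path from $x_T$ to $y$ meets a closed interior coarse edge issuing from $z$, at a point $y'$. On such an edge $r\le C\,d(\cdot,\partial\Omega)$. Therefore

$$g(y)\le C\big(r(y')+\Lambda h_T\big)\le C_\Lambda d(x_T,\partial\Omega)\le C_\Lambda g(x_T).$$

This proves the first inequality, which also gives $\nu(T)\le Ch_T^2g(x_T)$. The reverse bound follows from (4.1) and (4.2). ∎

## 5 The main convergence results

**Theorem 1.** *Let the meshes be generated by Algorithm 1, with $\rho$ and $\mathcal T_0$ as in Section 2 and any $\theta\in(0,1]$. There are constants $c,C$, independent of $w$, such that every eigenfunction $w$ satisfies*

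$$c\,\mathcal J(w)\le\liminf_{l\to\infty}N_lE_l(w)^2\le\sup_lN_lE_l(w)^2\le C\,\mathcal J(w).\tag{5.1}$$

*For each $k$ we have $\liminf_lN_l(\lambda_{k,l}-\lambda_k)>0$. Moreover, $\lambda_{j,l}-\lambda_j=O(N_l^{-1})$ for all $j$ with $\lambda_j=\lambda_k$ if and only if $\mathcal J$ is finite on $M(\lambda_k)$.*

**Theorem 2.** *If $\rho\equiv1$, then $\mathcal J(w)<\infty$ for every eigenfunction. Consequently, for each fixed $k$ and all large $l$, Algorithm 1 gives*

$$\lambda_{k,l}-\lambda_k\asymp N_l^{-1},\qquad \delta_l(\lambda_k)\asymp N_l^{-1/2}.$$

**Remark 2.** Suppose that $g\asymp r^{\beta-2}$ and $|D^2w|\asymp r^{\alpha-2}$ near a vertex. The integrand of $\mathcal J(w)$ is integrable there exactly when $2\alpha>\beta$. This is the familiar condition for a priori graded meshes [21], now with the grading chosen by the algorithm.

The proofs rest on two properties, which are verified in Subsections 5.1 and 5.2.

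**(A1)** *We have $\max_{T\in\mathcal T_l}h_T\to0$, and $\nu(T)\le C\tau_l$ for all $l$ and all $T\in\mathcal T_l$.*

**(A2)** *There is $l_0$ such that $\nu(T)\ge c\tau_l$ whenever $l\ge l_0$, $T\in\mathcal T_l$ and $\eta_l(T)\ge\theta\tau_l$.*

**Proof of Theorem 1.** We first determine the size of each element. Put $\tau_L^*=\min_{l\le L}\tau_l$ and let $T'\in\mathcal T_L$. Applying (A1) to the ancestors of $T'$ gives $\nu(T')\le C\tau_L^*$.

Suppose $T'$ was created from $\mathcal T_l$ with $l\ge l_0$. The element $T$ supplied by (R) lies in $B(x_{T'},Ch_{T'})$. Lemma 5 and (A2) therefore give

$$\nu(T')\ge c\,\nu(T)\ge c\,\tau_l\ge c\,\tau_L^*.$$

The same bound holds for the finitely many elements of $\mathcal T_0,\dots,\mathcal T_{l_0}$, because $\tau_L^*\le\tau_0$.

Thus $\nu(T')\asymp\tau_L^*$. Summing over $\mathcal T_L$ gives $N_L\tau_L^*\asymp\nu(\Omega)$, which is finite by Lemma 3. Hence

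$$\nu(T)\asymp|T|\,g(x_T)\asymp N_l^{-1}\qquad\text{for all }l\text{ and all }T\in\mathcal T_l.\tag{5.2}$$

By the Cauchy–Schwarz inequality,

$$\nu_w(T)^2\le\nu(T)\int_T\frac{|D^2w|^2}{g}\le\frac C{N_l}\int_T\frac{|D^2w|^2}{g}.\tag{5.3}$$

Together with (4.1), this proves the upper bound in (5.1). For large $l$, (4.2) and (5.2) give

$$N_lE_l(w)^2\ge cN_l\sum_T|T|^2|D^2w(x_T)|^2\ge c\sum_T|T|\,\frac{|D^2w(x_T)|^2}{g(x_T)}.$$

The last sum is the integral of a step function that converges almost everywhere to $|D^2w|^2/g$. Fatou's lemma proves the lower bound.

The same argument applies to a sequence $w_l\to w$ in the finite-dimensional space $M(\lambda_k)$. Since $\mathcal J(w)>0$ for $w\neq0$, compactness of the unit sphere and Lemma 1 give $\liminf N_l(\lambda_{k,l}-\lambda_k)>0$.

If $\mathcal J$ is finite on $M(\lambda_k)$, then (5.1) for a basis gives $\delta_l(\lambda_k)^2\le C/N_l$, and Lemma 1 applies. For the converse, use (5.1) and the last assertion of Lemma 1 for the largest $j$ with $\lambda_j=\lambda_k$. ∎

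**Proof of Theorem 2.** It suffices to check that $|D^2w|^2/g$ is integrable near each $z\in\overline\Omega$. At interior points this follows from (2.2).

At a corner of opening $\omega\ne\pi$ we have $\alpha_z=\pi/\omega\ne1$. Lemma 4 and the expansion of $w$ give

$$|D^2w|\le Cr^{\alpha_z-2}\le Cg.\tag{5.4}$$

The integrand is therefore at most $Cr^{\alpha_z-2}$, which is integrable.

At a flat boundary point, use Cartesian coordinates $(s,t)$ centred at $z$, with $\Omega$ locally given by $t>0$. By odd reflection, $u_1$ and $w$ are analytic near $z$.

The function $\partial_s\partial_tu_1(s,0)$ does not vanish identically. Otherwise uniqueness for the Cauchy problem would make $u_1$ a nonzero multiple of $\sin(\sqrt{\lambda_1}\,t)$ near $z$, and hence in all of $\Omega$. Such a function cannot vanish on a boundary edge that is not parallel to the $s$-axis.

Let $m_z\ge0$ be the order of vanishing of $\partial_s\partial_tu_1(s,0)$ at $s=0$. We have $g\ge ct$ by (2.2) and Lemma 4. We also have $g(s,t)\ge|\partial_s\partial_tu_1(s,0)|-Ct$. Combining these gives

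$$g(s,t)\ge c\,(t+|s|^{m_z}).\tag{5.5}$$

Since $\log|s|$ is integrable, so is $1/g$. As $D^2w$ is bounded near $z$, we obtain $\mathcal J(w)<\infty$. Theorem 1 gives the rates. ∎

### 5.1 Verification of (A1)

Define the residual $R_l(v)=\lambda_{1,l}b(u_{1,l},v)-a_\rho(u_{1,l},v)$, which vanishes on $V_l$. Elementwise integration by parts and (4.1) give, for $\psi\in V$ with $\nu_\psi(\Omega)<\infty$,

$$|R_l(\psi)|=|R_l(\psi-I\psi)|\le C\sum_T\eta_l(T)\|\psi-I\psi\|_{L^\infty(T)}\le C\tau_l\,\nu_\psi(\Omega).\tag{5.6}$$

The next lemma is the convergence argument of [9], adapted to (R).

**Lemma 6.** *We have $\max_{T\in\mathcal T_l}h_T\to0$ and $u_{1,l}\to u_1$ in $V$.*

*Proof.* The numbers $\lambda_{1,l}$ decrease to some $\lambda_\infty>0$. A subsequence of $u_{1,l}$ converges weakly in $V$ and strongly in $L^2$ to some $u_\infty$ with $\|u_\infty\|_0=1$. This limit lies in the closure of $\bigcup V_l$ and satisfies (2.1) with $\lambda_\infty$ for test functions in that closure. Hence $\|u_\infty\|_a^2=\lambda_\infty$, and the convergence is strong in $V$.

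For each $l$, choose a new element and let $T_l$ be the element supplied by (R). The new elements are distinct, so $h_{T_l}\to0$. Let $\omega_T$ denote the union of $T$ and its edge neighbours. Along the subsequence,

$$\theta\tau_l\le\eta_l(T_l)\le C\|u_{1,l}\|_{H^1(\omega_{T_l})}\to0 .$$

By (5.6) with $\psi\in C_c^\infty(\Omega)$, the limit $u_\infty$ is an eigenfunction.

Suppose some element were never refined. Then $u_\infty$ would be affine on it, hence zero there by the equation. By analyticity it would vanish on a coarse element. It would then solve a constant-coefficient Helmholtz equation across each interior edge of that element, and so vanish on the neighbours. Connectedness would give $u_\infty=0$, a contradiction.

Thus every element is eventually refined, and the mesh size tends to zero. Since $\lambda_1$ is simple, $u_{1,l}\to u_1$. ∎

Put $e_l=u_1-u_{1,l}$ and $f_l=\lambda_1u_1-\lambda_{1,l}u_{1,l}$, so that

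$$a_\rho(e_l,v)=R_l(v)+b(f_l,v)\qquad\forall v\in V.\tag{5.7}$$

**Lemma 7.** *We have $\|f_l\|_0\le C\tau_l$. For every ball $B=B(x,r)$ with $r\le r_0$,*

$$\|e_l-\langle e_l\rangle_B\|_B\le Cr\,\tau_l .$$

*Proof.* Since $\tau_l>0$, it suffices to prove the first bound for large $l$. Then $p_l:=b(u_{1,l},u_1)\ge\frac12$. From $R_l(u_1)=(\lambda_{1,l}-\lambda_1)p_l$ and (5.6), we get $\lambda_{1,l}-\lambda_1\le C\tau_l$.

Put $v=u_{1,l}-p_lu_1$. Let $\psi\in V$, orthogonal to $u_1$, solve $a_\rho(\psi,\cdot)-\lambda_1b(\psi,\cdot)=b(v,\cdot)$. The gap $\lambda_2-\lambda_1>0$ and Lemma 3 give $\|\psi\|_0+\nu_\psi(\Omega)\le C\|v\|_0$. Therefore

$$\|v\|_0^2=b(v,u_{1,l})=(\lambda_{1,l}-\lambda_1)\,b(\psi,u_{1,l})-R_l(\psi)\le C\tau_l\|v\|_0 .$$

Since $\|e_l\|_0^2=2(1-p_l)\le2\|v\|_0^2$, the bound for $f_l$ follows.

Now let $f=e_l-\langle e_l\rangle_B$ on $B$ and $f=0$ elsewhere, and let $\psi$ be as in Lemma 3. By (5.7), (5.6) and that lemma,

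$$\|f\|_0^2=b(f,e_l)=R_l(\psi)+b(f_l,\psi)\le C\tau_l\,r\|f\|_0 .\qquad∎$$

Apply Lemma 7 with $B=D_T$, and (4.2) with the affine function $u_{1,l}|_T+\langle e_l\rangle_B$. This gives $h_T^2g(x_T)\le C\tau_l$. Lemmas 5 and 6 now yield (A1).

### 5.2 Verification of (A2)

Let $\eta_l(T)\ge\theta\tau_l$, and choose $C_0\ge1$ with $\omega_T\subset B(x_T,C_0h_T)$. The residual has piecewise polynomial data. The bubble function estimate [22] and (5.7) therefore give

$$\theta\tau_l\le\eta_l(T)\le C\big(\|\nabla e_l\|_{B(x_T,C_0h_T)}+h_T\|f_l\|_0\big).\tag{5.8}$$

Let $\Lambda\ge\max\{C_0,K\}$ be a constant to be fixed below, and put

$$R=\Lambda h_T,\qquad B=B(x_T,KR),\qquad B^*=B(x_T,K^2R).$$

By Lemma 6, $KR\le r_0$ for large $l$. All elements meeting $B$ lie in $B^*$. The constants in the next four displays do not depend on $\Lambda$.

Split $e_l=\zeta+\xi$, where $\zeta=u_1-Iu_1$ and $\xi\in V_l$. By (4.1),

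$$\|\nabla\zeta\|_B+R^{-1}\|\zeta\|_B\le C\nu(B^*).$$

By (5.7), $\xi$ satisfies the hypothesis of Lemma 2 with $F=-\rho\nabla\zeta$ and $f=f_l$. Part (i), with $t=R$ and $\xi_0=\langle e_l\rangle_B$, together with Lemma 7 gives

$$\|\nabla\xi\|_{B(x_T,R)}\le C\big(\tau_l+\nu(B^*)\big).$$

Part (ii) then gives

$$\|\nabla\xi\|_{B(x_T,C_0h_T)}\le C\Lambda^{-\sigma}\tau_l+C\nu(B^*).$$

Insert these bounds in (5.8) and use $h_T\le r_0/\Lambda$. We obtain

$$\theta\tau_l\le C\Lambda^{-\sigma}\tau_l+C\nu(B^*).$$

Fix $\Lambda$ so that $C\Lambda^{-\sigma}\le\theta/2$, and then fix $l_0$. By Lemma 5, $\tau_l\le C\nu(B^*)\le C\nu(T)$, which is (A2).

## 6 Examples

### 6.1 L-shaped and crack domains

Let $\rho\equiv1$. For the first two test problems of [1], the singular vertex has $\alpha_z=2/3$ and $\alpha_z=1/2$, respectively. By (5.2) and Lemma 4, the elements near it satisfy

$$h_T\asymp N_l^{-1/2}\,r(x_T)^{1-\alpha_z/2}.$$

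The elements touching the vertex have size $\asymp N_l^{-3/2}$ and $\asymp N_l^{-2}$, respectively. By Theorem 2, these meshes give the rate $N_l^{-1}$ for every eigenvalue, including the multiple ones.

### 6.2 Arbitrary meshes and the square

We now determine what follows from the error of $\lambda_1$ alone. Let $\rho\equiv1$. On a flat part of the boundary, $g=\sqrt2\,|\partial_s\partial_tu_1|$. Its zeros are isolated, and by Lemma 4 they do not accumulate at corners. So there are finitely many. Let $m=\max m_z$ be their largest order, with $m=0$ if there are none.

**Theorem 3.** *Let $\rho\equiv1$, fix $k$, and put $\gamma=\frac{3m+1}{5m+1}>\frac35$. Every $\mathcal T\in\mathbb T$ with sufficiently small $h_{\max}=\max_Th_T$ satisfies*

$$\lambda_{k,\mathcal T}-\lambda_k\le C\min\big\{(\lambda_{1,\mathcal T}-\lambda_1)^\gamma,\ \ \lambda_{1,\mathcal T}-\lambda_1+h_{\max}^2\big\}.$$

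*On the unit square $\gamma=2/3$, and there is a sequence of meshes with $N\to\infty$ elements and $h_{\max}\to0$ such that*

$$\lambda_{1,\mathcal T}-\lambda_1\le CN^{-1},\qquad\lambda_{3,\mathcal T}-\lambda_3\ge cN^{-2/3}.$$

*Proof.* Put $\varepsilon=\sum_T\nu(T)^2$. By Lemma 5, (4.2) and Lemma 1,

$$\varepsilon\le CE_{\mathcal T}(u_1)^2\le C(\lambda_{1,\mathcal T}-\lambda_1).$$

Let $G$ be a small neighbourhood of the zeros of $g$, and let $w\in M(\lambda_k)$ be normalized. Outside $G$ we have $|D^2w|\le Cg$, by (5.4) and compactness. Near $G$ the Hessian of $w$ is bounded. Hence (4.1) gives

$$E_{\mathcal T}(w)^2\le C\varepsilon+C\sum_{T\cap G\ne\emptyset}|T|^2 .$$

The sum is empty if $m=0$, and it is always at most $|\Omega|h_{\max}^2$.

Let $m\ge1$ and $0<H<1$. By (5.5), the elements in the sum with $g(x_T)\le H$ have $h_T\le CH$ and cover an area of at most $CH^{1+1/m}$. They contribute at most $CH^{3+1/m}$. By Lemma 5, the others contribute at most $CH^{-2}\varepsilon$. Taking $H=\varepsilon^{m/(5m+1)}$ and applying Lemma 1 proves the upper bounds.

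On the square, $u_1=2\sin\pi x_1\sin\pi x_2$, so $m=1$. Near $z=(\frac12,0)$ we have $g\le Cr$. On the other hand, $w=\sin2\pi x_1\sin\pi x_2\in M(\lambda_3)$ has $D^2w(z)\ne0$.

Start from the uniform mesh of generation $j$, put $H=2^{-j/2}$, and fix an element $T_*\ni z$. Repeatedly bisect elements of generation less than $3j$ at distance at least $C_*H$ from $z$, restoring conformity each time. By the closure estimate in Section 3, no generation exceeds $3j$, and $T_*$ is never bisected if $C_*$ is large. The final mesh has $N\asymp H^{-6}$ elements.

By (4.1) and (4.2),

$$E_{\mathcal T}(u_1)^2\le CH^6+C\nu(B(z,CH))^2\le CH^6,\qquad E_{\mathcal T}(w)^2\ge c|T_*|^2\ge cH^4 .$$

Since $\lambda_3<\lambda_4$, Lemma 1 completes the proof. ∎

**Remark 3.** Theorem 3 applies to any marking rule. If a mesh sequence with $h_{\max}\to0$ is optimal for $\lambda_1$, then its overlay with uniform meshes of comparable cardinality is optimal for every $\lambda_k$. We do not decide whether this overlay can be omitted for Dörfler marking when $m\ge1$.

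**Remark 4.** Theorem 2 is specific to the eigenfunctions and is not uniform over $L^2$ loads. On the square, (5.2) shows that the elements at $(\frac12,0)$ have size $\asymp N_l^{-1/3}$. A scaled bump $\psi$ inside such an element has $E_l(\psi)\ge cN_l^{-1/3}\|\Delta\psi\|_0$. Thus the approximation constant $\eta_A(V_l)$ of [1] is at least $cN_l^{-1/3}$.

### 6.3 The checkerboard coefficient

The third test problem of [1] has $\Omega=(0,1)^2$, with $\rho=\mu$ on $(0,\frac12)^2\cup(\frac12,1)^2$ and $\rho=1$ elsewhere. Its cross point carries Kellogg's singularity [19]. By symmetry, this singularity is absent from $u_1$.

**Theorem 4.** *Let $\mu>1$ and $\alpha=\frac4\pi\arctan\mu^{-1/2}$. For the meshes of Algorithm 1, each fixed $k$ and all large $l$,*

$$\lambda_{1,l}-\lambda_1\asymp N_l^{-1},\qquad \lambda_{k,l}-\lambda_k\le C(N_l\log N_l)^{-\alpha}.$$

*There is an index $k\le11$ for which $\lambda_{k,l}-\lambda_k\asymp(N_l\log N_l)^{-\alpha}$.*

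*Proof.* The first estimate follows from Theorem 1, since $\mathcal J(u_1)=\nu(\Omega)<\infty$.

*The mesh at the cross point.* Let $z=(\frac12,\frac12)$. The transfer matrix of (4.7) over half a turn has determinant $1$ and trace

$$2-(2+\mu+\mu^{-1})\sin^2(\beta\pi/2).$$

So solutions of period $\pi$ occur only for even integers $\beta$. The smallest exponent of a $\pi$-antiperiodic solution is $\alpha\in(0,1)$. In particular, every eigenfunction satisfies $|D^2w|\le Cr^{\alpha-2}$ near $z$.

Since $\lambda_1$ is simple, $u_1$ is invariant under rotation by $\pi$ about $z$. Its expansion therefore has no term with $0<\beta<2$, and $U_2=r^2(\Phi\log r+\Psi)$.

If $\Phi=0$, then $(\rho\Psi')'+4\rho\Psi=-\lambda_1u_1(z)$. Measure $\phi$ from the $x_1$-direction. The function $\rho^{-1}\sin2\phi$ solves (4.7) with $\beta=2$, and its integral is $2(\mu^{-1}-1)\neq0$. Testing with it gives a contradiction. Hence $g\asymp|\log r|$ near $z$.

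By (5.2), the elements containing $z$ have size

$$h_T\asymp H:=(N_l\log N_l)^{-1/2}.$$

*The upper bound.* Fix an eigenfunction $w$ and a small $r_1>0$. We split $\sum_T\nu_w(T)^2$ into three parts.

By (4.3), the elements meeting $B(z,H)$ lie in $B(z,CH)$. They contribute at most $\nu_w(B(z,CH))^2\le CH^{2\alpha}$.

By (5.3), the other elements inside $B(z,r_1)$ contribute at most

$$\frac C{N_l}\int_H^{r_1}\frac{r^{2\alpha-3}}{|\log r|}\,dr\le\frac{CH^{2\alpha-2}}{N_l|\log H|}\le CH^{2\alpha}.$$

On the remaining elements $D^2w$ is bounded. Indeed, after odd reflection in the sides of the square, only straight interfaces occur there. Lemma 4 and (2.2) give $g\ge c\,x_1x_2(1-x_1)(1-x_2)$, so $g^{-s}$ is integrable for $0<s<1$. Hölder's inequality gives $|T|^{1+s}\le\nu(T)^s\int_Tg^{-s}$. By (5.2), these elements contribute at most $CN_l^{-s}$.

Choose $s\in(\alpha,1)$. Then (4.1) gives $E_l(w)^2\le CH^{2\alpha}$, and Lemma 1 proves the upper bound.

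*The lower bound.* Let $w_*$ be the positive principal Dirichlet eigenfunction of (2.1) on the triangle $\Omega'=\Omega\cap\{x_1+x_2>1\}$. Its odd extension across the diagonal $x_1+x_2=1$ is an eigenfunction on $\Omega$.

Measure $\phi\in(0,\pi)$ from that diagonal. The positive solution of (4.7) for $\Omega'$ at $z$ is symmetric about $\pi/2$ and equals

$$\sin\alpha\phi\ \text{ on }[0,\tfrac\pi4],\qquad \mu^{-1/2}\cos\alpha(\phi-\tfrac\pi2)\ \text{ on }[\tfrac\pi4,\tfrac\pi2].$$

Both transmission conditions reduce to $\tan(\alpha\pi/4)=\mu^{-1/2}$. Lemma 4, applied to $\Omega'$, gives $|D^2w_*|\asymp r^{\alpha-2}$. Using (4.2) on an element containing $z$, we obtain $E_l(w_*)\ge cH^\alpha$. Lemma 1 now gives the lower bound for the largest index $k$ belonging to the eigenvalue of $w_*$.

Finally, $\Omega'$ properly contains a right isosceles triangle with legs $\frac12$ on which $\rho=1$. The first Dirichlet eigenvalue of that triangle is $20\pi^2$, so $\lambda_k<20\pi^2$. The Laplacian on the unit square has eleven eigenvalues below $20\pi^2$. Since $\rho\ge1$, the min–max principle gives $k\le11$. ∎

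The same computation with $H=N^{-1/2}$ gives the rate $N^{-\alpha}$ for uniform refinement. For the contrast $\mu=10^8$ used in [1], $\alpha\approx1.3\times10^{-4}$. This does not conflict with the experiments there, which concern $\lambda_1$ only.

## 7 Conclusion

For linear elements with maximum marking, the integral $\mathcal J(w)$ decides which eigenfunctions are resolved optimally by meshes adapted to $u_1$. For the Dirichlet Laplacian on a polygon, positivity forces $u_1$ to carry the leading singularity at every corner, and every eigenvalue converges at the optimal rate. At an interior cross point the leading singularity changes sign, and $u_1$ need not contain it. On the checkerboard, one of the first eleven eigenvalues then gains only a logarithmic factor over uniform refinement.
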